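# Limits of Online Data-Enabled Policy Optimization for Linear Quadratic Tracking under Partially Exciting References

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-EnablEd Policy Optimization (DeePO) learns a Linear Quadratic Tracking (LQT) controller along a single trajectory, but its linear convergence relies on persistent probing. We study how far the probing can be reduced when the data are noise-free and the step sizes obey the usual smoothness bound. Consider a controllable plant with $n$ states and $m$ independent inputs, and a generic reference with $p$ spectral lines. If $p\le n$ or $p\ge n+m$, finitely many probing steps give linear convergence and bounded tracking regret. If $n<p<n+m$, a regret of $O(T^\alpha)$ with $\alpha<1/2$ rules out convergence to the optimal policy. We prove this for almost every initial policy in two settings: Gaussian probing with subexponentially decaying variance and normalized steps, and arbitrary probing when $n\ge2m$. In the second setting, the best optimality gap under regret $O(T^\alpha)$, $1/2<\alpha\le1$, is $\exp(-\Theta(T^{2\alpha-1}))$. For every such plant with $2\le m\le n-2$, we also construct a periodic reference for which, from generic initial policies, the optimal growth of regret plus probing energy is $\sqrt T$. It drops to $\log T$ if the horizon is known.

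*Key words:* Linear systems, direct data-driven control, linear quadratic tracking, policy optimization, lower bounds.

## 1 Introduction

An adaptive tracking controller uses one input signal both to follow a reference and to generate data. Indirect methods turn these data into a model, whereas direct methods use them to update the policy. The two approaches can have the same optimal solution and still need very different amounts of excitation to reach it.

The statistical cost of excitation is well understood for the Linear Quadratic Regulator (LQR). Under process noise, regret of order $\sqrt T$ is unavoidable in general (Simchowitz & Foster 2020, Ziemann & Sandberg 2022), and Liu (2026) characterizes when structure permits logarithmic regret. These bounds come from the difficulty of distinguishing nearby plants, so they are silent once the data determine the plant. It is also classical that parameter convergence is related to the number of spectral lines of the reference (Boyd & Sastry 1986), and that gradient estimators are more sensitive to ill-conditioned data than least squares (Chen & Guo 1991).

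On the direct side, DeePO parameterizes the policy through the sample covariance and takes one gradient step per sample (Zhao, Dörfler, Chiuso & You 2025, Zhao, Chiuso & Dörfler 2025). Following the offline method of Kang, Zhao & You (2024), Kang & You (2026) extended it to online LQT through a reference-decoupled cost. Their rate is governed by a data-dependent scaling matrix $M_t$, and it is linear under persistent probing. Such probing incurs regret linear in time. They name more efficient exploration, and the effect of input design on $M_t$, as open directions. Bhole et al. (2026) study the shape of the probing for related LQR updates. We know of no lower bound on the excitation that online DeePO needs.

This paper gives such a bound for noise-free data, where certainty equivalence has bounded regret without online probing. The obstruction is created by the reference. A *partially exciting* reference keeps some eigenvalues of $M_t$ of order one, which caps the step size. The other eigenvalues are at most of order $(b_t/t)^2$ when the regret is at most $b_t$. For almost every initial policy, we deduce that the optimality gap cannot decay faster than

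$$\exp\Big(-c\sum_{t\le T}\min\{1,b_t/t\}^2\Big).$$

For sufficiently underactuated plants, this holds for every input sequence, even one designed with knowledge of the plant. The reason is that a block of the feedforward gain obeys an exactly linear recursion. In all dimensions, it holds almost surely under Gaussian probing with subexponentially decaying variance and normalized steps, provided $b_t=o(t)$.

We then give a deterministic, model-free probing schedule that attains this rate up to constants in the exponent and the regret. For generic amplitudes, partial excitation occurs exactly when $n<p<n+m$, and finite probing suffices on both sides of this window. Thus, adding a sinusoid to the reference can make learning harder. Finally, for $2\le m\le n-2$, we construct a reference that turns the trade-off into a $\sqrt T$ lower bound on regret plus probing energy.

Section 2 formulates the problem, and Section 3 relates the reference to the spectrum of $M_t$. Sections 4 and 5 present the lower bounds and the probing design. Section 6 gives an example, and Section 7 concludes. Longer proofs are in the appendices.

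## 2 Problem Formulation

This section recalls the LQT problem and online DeePO, and defines the regret. We write $\sigma_j$ for the $j$-th largest singular value and $\underline\sigma$ for the smallest.

### 2.1 The model-based LQT problem

Consider the system and stage cost

$$x_{t+1}=Ax_t+Bu_t,\qquad l_t(x,u)=(x-z_t)^\top Q(x-z_t)+u^\top Ru,$$

where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $Q,R\succ0$. The reference is a real sequence

$$z_t=\sum_{j=1}^p\hat z_j\zeta_j^t,$$

whose *spectral lines* $\zeta_j$ are distinct points of the unit circle, closed under conjugation. This includes all periodic references. A property is *generic* if, for fixed lines, it holds outside a proper algebraic set of amplitudes.

For a policy $\theta=[K,L]$ with $\rho(A+BK)<1$, let

$$P_K=Q+K^\top RK+(A+BK)^\top P_K(A+BK),\qquad Z=(I-A-BK)^{-1}BL.$$

The reference-decoupled cost of Kang & You (2026) is

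$$C(\theta)=n\operatorname{tr}P_K+\|Q^{1/2}(Z-I)\|_F^2+\|R^{1/2}(KZ+L)\|_F^2.\tag{1}$$

The policy is applied through

$$\pi_t(\theta,x)=Kx+K_v(\theta)v_{t+1}(K),\qquad K_v(\theta)=LQ^{-1}(I-A-BK)^\top,$$

where $v_t(K)$ is the bounded solution of $v_t=(A+BK)^\top v_{t+1}+Qz_t$. Here we use the standard indexing and transposes of LQT with full preview.

Let $P$ be the stabilizing Riccati solution and $G=R+B^\top PB$. The unique minimizer $\theta^*=[K^*,L^*]$ of (1) satisfies

$$K^*=-G^{-1}B^\top PA,\qquad K_v(\theta^*)=K_v^*:=G^{-1}B^\top,$$

so $\pi_t(\theta^*,\cdot)$ is the optimal tracker (Kang & You 2026, Lemma 1). Denote its steady-state trajectory by $d_t^*=[u_t^*;x_t^*]$. This trajectory is a combination of the sequences $\zeta_j^t$.

### 2.2 Online DeePO for LQT

Let $d_t=[u_t;x_t]$. The sample covariance and the scaling matrix are

$$\Lambda_t=\frac1t\sum_{s=0}^{t-1}d_sd_s^\top=\begin{bmatrix}\overline U_t\\ \overline X_t\end{bmatrix},\qquad M_t=\overline U_t(I-\overline X_t^\dagger\overline X_t)\overline U_t^\top.$$

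Online DeePO starts from $t_0$ samples. For noise-free data, Lemma 7 of Kang & You (2026) shows that it is the recursion

$$u_t=\pi_t(\theta_t,x_t)+e_t,\qquad \theta_{t+1}=\theta_t-\eta_tM_{t+1}\nabla C(\theta_t),\qquad t\ge t_0,\tag{2}$$

where $e_t$ is the probing signal. Write $\Delta_t=C(\theta_t)-C(\theta^*)$ for the optimality gap.

Fix $a>C(\theta^*)$. By their Lemma 5, the sublevel set $\mathcal S=\{\theta:C(\theta)\le a\}$ is compact, and $C(\theta)-C(\theta^*)\le\mu\|\nabla C(\theta)\|_F^2$ on $\mathcal S$ for some $\mu>0$. Let $\ell=\max_{\mathcal S}\|\nabla^2C\|$. The following assumptions hold throughout.

**Assumption 1.** The pair $(A,B)$ is controllable, $\operatorname{rank}B=m$, and $\Lambda_{t_0}\succ0$.

**Assumption 2.** We have $\theta_{t_0}\in\mathcal S$ and $0\le\eta_t\le\nu/\|M_{t+1}\|$ for a fixed $\nu\in(0,1/\ell)$.

Assumption 2 is the step-size restriction in their Theorem 3, apart from the endpoint $\nu=1/\ell$. We call $\eta_t=\nu/\|M_{t+1}\|$ the *normalized* step.

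A *constant* is a positive number that may depend on $A,B,Q,R,a,\nu$, the reference and the initial data. It does not depend on time, on $\theta_{t_0}\in\mathcal S$, or on the inputs, steps and budgets. We write $f\lesssim g$ if $f\le cg$ for a constant $c$, whose value may change between occurrences. In contrast, $O(\cdot)$ may depend on the run.

**Lemma 1.** *On $\mathcal S$, we have $C(\theta)-C(\theta^*)\gtrsim\|\theta-\theta^*\|_F^2$. For any inputs, the iterates stay in $\mathcal S$ and satisfy*

$$\Delta_{t+1}\le\Big(1-\frac{\eta_t\underline\sigma(M_{t+1})}{2\mu}\Big)\Delta_t,\qquad \sum_{t\ge t_0}\|\theta_{t+1}-\theta_t\|_F^2\le2\nu a.\tag{3}$$

The first inequality in (3) is the noise-free guarantee of Kang & You (2026).

### 2.3 Tracking regret and budgets

Define the tracking regret and the deviation from the optimal trajectory by

$$\mathcal R_T=\sum_{t=0}^{T-1}\big(l_t(x_t,u_t)-l_t(x_t^*,u_t^*)\big),\qquad \mathcal E_T=\sum_{t=0}^{T-1}\|\tilde d_t\|^2,\qquad \epsilon_T=\frac{\mathcal E_T}{T},$$

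where $\tilde d_t=[\tilde u_t;\tilde x_t]=d_t-d_t^*$.

**Lemma 2.** *There is a constant $c_0\ge1$ such that $c_0^{-1}\mathcal E_T-c_0\le\mathcal R_T\le c_0(\mathcal E_T+1)$.*

A *budget* is a nondecreasing sequence $b_t\ge1$ with $b_t/t$ nonincreasing. Set

$$\hat b_t=\min\{t,b_t\},\qquad \Gamma_T=\sum_{t=1}^T(\hat b_t/t)^2.$$

For $b_t=\beta t^\alpha$ with $\beta\ge1$,

$$\Gamma_T=\begin{cases}O(1),&0\le\alpha<1/2,\\ \beta^2\log T+O(1),&\alpha=1/2,\\ \Theta(T^{2\alpha-1}),&1/2<\alpha\le1.\end{cases}\tag{4}$$

Our question is how small $\Delta_T$ can be when $\mathcal R_t\le b_t$.

## 3 Excitation by the Reference

This section describes which input directions the reference excites independently of the state. Define

$$\mathcal D=\operatorname{span}\{d_t^*:t\ge0\},\qquad \mathcal F=\{u:[u;0]\in\mathcal D\},\qquad r=\dim\mathcal F.$$

The reference is *fully exciting* if $\mathcal D=\mathbb R^{m+n}$. It is *partially exciting* if the states $x_t^*$ span $\mathbb R^n$ and $0<r<m$.

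**Lemma 3.** *A generic reference with $p$ lines has $r=0$ if $p\le n$, is partially exciting if $n<p<n+m$, and is fully exciting if $p\ge n+m$.*

Let $\Lambda_t^*=t^{-1}\sum_{s<t}d_s^*d_s^{*\top}$. These matrices converge to a matrix $\Lambda^*$ with range $\mathcal D$. Let $M^*$ be the scaling matrix formed from $\Lambda^*$, and let $\Pi^*$ be the orthogonal projector onto $\mathcal F^\perp$. When it is well defined, $\Pi_t$ denotes the spectral projector of $M_t$ for its $m-r$ smallest eigenvalues.

**Lemma 4.** *For any inputs, the following hold.*

1. *$\underline\sigma(\Lambda_t)^2I\preceq M_t\preceq\|\Lambda_t\|^2I$.*
2. *If $r<m$, then $\sigma_{r+1}(M_t)\lesssim\epsilon_t^2$.*
3. *Let the reference be partially exciting. Then $M^*$ has range $\mathcal F$. For each $\delta>0$ there are $\epsilon_0\in(0,1]$ and $\bar t\ge t_0$ with the following property. If $\tau\ge\bar t$ and $\epsilon_t\le\epsilon_0$ on $[\tau,T]$, then $\|M_t-M^*\|\le\delta$ and $\|\Pi_t-\Pi^*\|\le\delta$ on this interval, and*

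$$\sum_{t=\tau}^{T-1}\|\Pi_{t+1}-\Pi_t\|\lesssim1+\sum_{t=\tau}^T\epsilon_t^2.\tag{5}$$

Small eigenvalues alone do not imply slow convergence, because an input design could rotate the eigenvectors. Inequality (5) shows that rotation is limited by the same sum as the small eigenvalues.

## 4 Lower Bounds for Online DeePO

In this section the reference is partially exciting. We first study a linear recursion and then apply it to (2) in two ways.

### 4.1 Slow solutions of a linear recursion

For a matrix $y$ with $m$ rows, define the sizes of its fast and slow parts by

$$f(y)=\|(M^{*\dagger})^{1/2}y\|_F,\qquad s(y)=\|\Pi^*y\|_F.$$

Consider

$$y_{t+1}=y_t-\eta_tM_{t+1}\mathcal H_t(y_t),\tag{6}$$

where each $\mathcal H_t$ is self-adjoint for the Frobenius inner product, with spectrum in $[\mu_0,\ell]$ for a constant $\mu_0$.

**Lemma 5.** *There are constants $\epsilon_0\le1$, $\bar t\ge t_0$, $\kappa$ and $c$ such that the following hold whenever $\tau\ge\bar t$ and $\epsilon_t\le\epsilon_0$ on $[\tau,T]$.*

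1. *If $f(y_\tau)\le\kappa s(y_\tau)$, then $\|y_T\|_F\gtrsim\|y_\tau\|_F\exp(-c\sum_{t=\tau}^T\epsilon_t^2)$.*
2. *If $\tau\le t<T$ and $f(y_t)>\kappa s(y_t)$, then $f(y_{t+1})\le(1-\eta_t/c)f(y_t)$.*

The proof combines (5) with the classical method of invariant cones (see Shub 1987).

### 4.2 Arbitrary probing

A designer might try to steer the policy error onto a rapidly decaying solution. For sufficiently underactuated plants, a rank obstruction prevents this. Let $n>m$, let the columns of $B_\perp$ be an orthonormal basis of $\ker B^\top$, and set

$$N=Q^{-1}(I-A)^\top B_\perp.$$

By the Hautus test, $N$ has full column rank $n-m$.

**Lemma 6.** *The matrices $W_t=L_tN$ satisfy exactly*

$$W_{t+1}=(I-\eta_tM_{t+1}H_{K_t})W_t,\qquad \mu_0I\preceq H_{K_t}\preceq\ell I,$$

*for a constant $\mu_0$, where $H_K$ is defined in Appendix A.*

**Theorem 1.** *Let the reference be partially exciting and $n\ge m+r+1$. There is a constant $c$ such that, for every input sequence, every $T\ge t_0$, and every budget with $\mathcal R_t\le b_t$ on $[t_0,T]$,*

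$$\Delta_T\gtrsim\|W_T\|_F^2\gtrsim\sigma_{r+1}(L_{t_0}N)^2\,e^{-c\Gamma_T}.\tag{7}$$

**PROOF.** By Lemma 2, $\epsilon_t\le c'b_t/t$ for a constant $c'\ge1$. Let $\tau$ be the first $t\in[\bar t,T]$ with $c'b_t/t\le\epsilon_0$, or $\tau=T$ if there is none. Each $t\in[\bar t,\tau)$ contributes at least $(\epsilon_0/c')^2$ to $\Gamma_T$, so $\tau\lesssim1+\Gamma_T$. Lemma 6 gives

$$\sigma_{r+1}(W_\tau)\ge(1-\nu\ell)^{\tau-t_0}\sigma_{r+1}(W_{t_0}).$$

This proves the second inequality in (7) if $\tau=T$.

Otherwise, $\epsilon_t\le c'\hat b_t/t\le\epsilon_0$ on $[\tau,T]$. The equation $f(W_\tau\xi)=0$ imposes at most $r$ linear conditions. It therefore has a unit solution $\xi$ in the span of the first $r+1$ right singular vectors of $W_\tau$. Then $\|W_\tau\xi\|\ge\sigma_{r+1}(W_\tau)$, and Lemma 5(1), applied to $y_t=W_t\xi$, gives the second inequality.

The first follows from Lemma 1 and the identity $L^*N=0$, which is proved with Lemma 6. ∎

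Since $r+1\le\min\{m,n-m\}$, the right side of (7) is positive outside a proper algebraic set of initial policies. The dimension condition holds for every partially exciting reference if $n\ge2m$.

### 4.3 Gaussian probing

For random probing, no dimension condition is needed. In particular, the next theorem covers fully actuated plants.

**Theorem 2.** *Let the reference be partially exciting and the steps normalized. Let $e_t\sim\mathcal N(0,\varsigma_t^2I)$ be independent, with deterministic $\varsigma_t>0$ and $\varsigma_t\ge e^{-o(t)}$. There is a constant $c$ such that, for Lebesgue-almost every $\theta_{t_0}\in\mathcal S$, the following holds almost surely. For every budget with $b_t=o(t)$ and $\mathcal R_t\le b_t$ for all large $t$,*

$$\liminf_{T\to\infty}e^{c\Gamma_T}\Delta_T>0.$$

By (4), both theorems have the same consequence for almost every initial policy. A run with $\mathcal R_T=O(T^\alpha)$ and $\alpha<1/2$ has $\inf_T\Delta_T>0$. It does not learn the optimal policy, although its data determine the plant exactly.

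## 5 Optimal Probing for Online DeePO

We now show that Theorem 1 is sharp, treat the references outside the window, and derive a lower bound on the regret.

### 5.1 Algorithm Design

Fix a word $\bar e_0,\dots,\bar e_{h-1}\in\mathbb R^m$ that is persistently exciting of order $n+1$, meaning that its block Hankel matrix of depth $n+1$ has full row rank. Constants may depend on this word. Divide the times $t\ge t_0$ into consecutive blocks of length $h$, and set $\hat b_0=0$.

**Algorithm 1 (Online DeePO with a probing budget).** For block $j=1,2,\dots$, starting at time $\tau_j$:

1. If $\lfloor\hat b_j\rfloor>\lfloor\hat b_{j-1}\rfloor$, choose $e_t$ so that $u_t=K_{\tau_j}x_t+\bar e_{t-\tau_j}$ throughout the block.
2. Otherwise, set $e_t=0$ throughout the block.
3. At every time, update $\theta_t$ by (2) with the normalized step.

### 5.2 Convergence Analysis

Let $\mathcal R_T^+=\mathcal R_T+\sum_{t=t_0}^{T-1}\|e_t\|^2$ be the regret plus the probing energy.

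**Theorem 3.** *For every reference there is a constant $c$ such that, for every budget, Algorithm 1 has bounded states and inputs and satisfies*

$$\Delta_T\lesssim e^{-c\Gamma_T},\qquad \mathcal R_T^+\lesssim b_T+\sum_{t=t_0}^{T-1}e^{-c\Gamma_t}.$$

For $b_t=\beta t^\alpha$, the last sum is bounded if $\alpha>1/2$, or if $\alpha=1/2$ and $\beta$ is large. Combining this with (4) and (7) gives the optimal trade-off.

**Corollary 1.** *Assume the conditions of Theorem 1 and $\operatorname{rank}(L_{t_0}N)>r$. Among runs with $\mathcal R_T=O(T^\alpha)$:*

- *for $\alpha<1/2$, none converges to $\theta^*$;*
- *for $\alpha=1/2$, the gap can decay faster than any prescribed power of $T$, but not faster than all powers;*
- *for $1/2<\alpha\le1$, the best decay is $\exp(-\Theta(T^{2\alpha-1}))$.*

In this setting, linear convergence is incompatible with regret $O(T^\alpha)$ for any $\alpha<1$. Outside the window there is no such conflict.

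**Theorem 4.** *Suppose that $r=0$ or that the reference is fully exciting. Modify Algorithm 1 to probe exactly the first $k$ blocks. For every sufficiently large $k$, the gap converges linearly to zero and $\sup_T\mathcal R_T^+<\infty$.*

By Lemma 3, this covers generic references with $p\le n$ or $p\ge n+m$.

### 5.3 The Optimal Regret

A suboptimal policy might still track one particular reference well. We exclude this by adding a component that the optimal tracker ignores, but to which any policy with $LN\ne0$ responds.

**Theorem 5.** *Let $2\le m\le n-2$. There is a reference of period $2(n+1)$ and a constant $c$ such that the following hold whenever $\operatorname{rank}(L_{t_0}N)\ge2$.*

1. *Every run of (2) satisfies $\limsup_T\mathcal R_T^+/\sqrt T\ge c$. Algorithm 1 with a suitable budget achieves $\mathcal R_T^+=O(\sqrt T)$.*
2. *Suppose that $x_t$ and $\theta_t$ are determined by the past, and that, given the past, $e_t$ has zero mean and uniformly bounded second moment. Then $\limsup_T\mathcal R_T/\sqrt T\ge c$ almost surely.*
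3. *If the probing and steps may depend on the horizon $T$, the infimum of $\mathcal R_T^+$ is $\Theta(\log T)$.*

The probing energy must be charged in part 1, since an unrestricted $e_t$ could cancel the policy error.

**Remark 1.** The barrier comes from the squaring of $\Lambda_t$ in the covariance parameterization. Suppose the policy is instead parameterized by a factor $F_t$ with $F_tF_t^\top=\Lambda_t$. Then $M_t$ becomes the Schur complement of the state block of $\Lambda_t$, whose eigenvalues lie in $[\underline\sigma(\Lambda_t),\|\Lambda_t\|]$. The proof of Theorem 3 applies with $\sum_{t\le T}\hat b_t/t$ in place of $\Gamma_T$, so a large constant budget gives bounded regret. Our lower bounds also do not cover the natural-gradient and Gauss–Newton updates of Zhao, Chiuso & Dörfler (2025).

## 6 An Illustrative Example

Take $A=0$ and $B=Q=R=I_2$. Then $u_t^*=z_{t+1}/2$ and $x_t^*=z_t/2$.

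For the set point $z_t=[0;2]$, we have $r=0$, and finite probing suffices by Theorem 4.

Now let the first channel follow a sinusoid, $z_t=2[\cos(\pi t/2);1]$. Then

$$d_t^*=[-\sin(\pi t/2);\,1;\,\cos(\pi t/2);\,1],\qquad M^*=\operatorname{diag}(1/4,0).$$

This reference is partially exciting, so Theorem 2 applies. The channels are physically decoupled, but the first caps the step size available to the second.

Finally, $z_t=2[\cos(\pi t/2);\cos(\pi t/3)]$ is fully exciting, and finite probing suffices again.

## 7 Conclusion

For noise-free data and the usual step-size bound, partially exciting references force a trade-off between tracking and learning in online DeePO. For sufficiently underactuated plants and generic initial policies, we determined this trade-off over all input designs, up to constants in the exponent and the regret.

The lower bounds exclude a null set of initial policies, which in Theorem 1 contains those with $L_{t_0}=0$. They do not cover longer steps, or arbitrary probing when $n\le m+r$. The exact constants and the effect of process noise remain open.

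## Appendix A. Proofs in Section 2

### A.1 Proof of Lemma 1

Let $\mathcal V=\{[u;x]:x=Ax+Bu\}$ and $\Omega=\operatorname{diag}(R,Q)$. Let $[U^\circ;Z^\circ]$ be the columnwise $\Omega$-orthogonal projection of $[0;I]$ onto $\mathcal V$.

For stabilizing $K$, the map $[u;x]\mapsto u-Kx$ is an isomorphism from $\mathcal V$ to $\mathbb R^m$. Denote its inverse by $T_K$. Then $[KZ+L;Z]=T_KL$ and $[U^\circ;Z^\circ]=T_K(U^\circ-KZ^\circ)$. Pythagoras' theorem applied to (1) gives

$$C(\theta)-C(\theta^*)=n\operatorname{tr}(P_K-P)+\tfrac12\operatorname{tr}(\tilde L^\top H_K\tilde L),\tag{A.1}$$

where

$$\tilde L=L+KZ^\circ-U^\circ,\qquad H_K=2T_K^\top\Omega T_K\succ0.$$

In particular, $L^*=U^\circ-K^*Z^\circ$.

The matrix $P_K-P$ solves the closed-loop Lyapunov equation with forcing $(K-K^*)^\top G(K-K^*)$. Hence $\operatorname{tr}(P_K-P)\ge\underline\sigma(R)\|K-K^*\|_F^2$. Also $\tilde L=L-L^*+(K-K^*)Z^\circ$, and $H_K$ is uniformly positive definite on $\mathcal S$. This proves the quadratic growth, which implies $\nabla^2C(\theta^*)\succ0$.

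Let $\theta\in\mathcal S$, $g=\nabla C(\theta)$ and $D=\eta_tM_{t+1}$, so that $\|Dg\|_F^2\le\nu\langle g,Dg\rangle$. Assume $Dg\ne0$. For $\lambda\le1$, as long as the segment from $\theta$ to $\theta-\lambda Dg$ stays in $\mathcal S$, Taylor's theorem gives

$$C(\theta-\lambda Dg)\le C(\theta)-\tfrac\lambda2\langle g,Dg\rangle.$$

The cost initially decreases along the segment, and this inequality prevents it from returning to the level $a$. So the inequality holds at $\lambda=1$. Gradient dominance gives the first part of (3), and summation gives the second. ∎

### A.2 Proof of Lemma 2

Let $\lambda_t=2(Px_t^*-v_t(K^*))$, a bounded sequence. The Riccati equation and the recursion for $v_t$ give

$$2Ru_t^*=-B^\top\lambda_{t+1},\qquad 2Q(x_t^*-z_t)=\lambda_t-A^\top\lambda_{t+1}.$$

Expanding $l_t$ around $d_t^*$ and telescoping yields

$$\mathcal R_T=\sum_{t<T}\tilde d_t^\top\Omega\tilde d_t+\lambda_0^\top\tilde x_0-\lambda_T^\top\tilde x_T.$$

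Since $\|\tilde x_T\|\lesssim\|\tilde d_{T-1}\|\le\sqrt{\mathcal E_T}$, Young's inequality completes the proof. ∎

## Appendix B. Proofs in Section 3

### B.1 Proof of Lemma 3

Every real plant trajectory with the given lines is optimal for some reference with these lines. Indeed, $K_v^*$ has full row rank, so we may set

$$v_{t+1}=(K_v^*)^\dagger(u_t-K^*x_t),\qquad z_t=Q^{-1}\big(v_t-(A+BK^*)^\top v_{t+1}\big).$$

By the Brunovský (1970) form, the trajectories are parameterized by $m$ free scalar sequences $y^i$, with indices $n_i\ge1$ summing to $n$. The state $x_t$ is an invertible linear image of $(y^i_{t+k})_{0\le k<n_i}$, and $d_t$ is an invertible linear image of $(y^i_{t+k})_{0\le k\le n_i}$.

Let $y_t=\sum_j\zeta_j^t$. By the Vandermonde determinant, the vectors $(y_t,\dots,y_{t+k-1})$ span a space of dimension $\min\{p,k\}$. Taking the $y^i$ to be suitable shifts of $y$, we can make the coordinates of $d_t$ be $n+m$ consecutive shifts. Another choice makes those of $x_t$ be $n$ consecutive shifts. Thus each of the maximal values

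$$\dim\mathcal D=\min\{p,n+m\},\qquad \dim\operatorname{span}\{x_t^*\}=\min\{p,n\}$$

is attained.

These dimensions are the ranks of $[d_0^*,\dots,d_{p-1}^*]$ and $[x_0^*,\dots,x_{p-1}^*]$, which depend linearly on the reference. Both are therefore maximal generically. Their difference is $r$. ∎

### B.2 Proof of Lemma 4

*Part 1.* For $q=[q_u;q_x]$, the definition of the scaling matrix $M=M(\Lambda)$ gives

$$q_u^\top Mq_u=\min_{q_x}\|\Lambda q\|^2.\tag{B.1}$$

Both bounds follow.

*Part 2.* Let $S=\Lambda_{uu}-\Lambda_{ux}\Lambda_{xx}^{-1}\Lambda_{xu}$, formed from $\Lambda_t$. Choosing $q_x=-\Lambda_{xx}^{-1}\Lambda_{xu}q_u$ in (B.1) gives $M_t\preceq S^2$.

The projection of $\mathcal D^\perp$ onto the input coordinates is $\mathcal F^\perp$. Hence each $q_u\in\mathcal F^\perp$ extends to some $q\in\mathcal D^\perp$ with $\|q\|\lesssim\|q_u\|$. For this $q$,

$$q_u^\top Sq_u\le q^\top\Lambda_tq=\frac1t\sum_{s<t}(q^\top\tilde d_s)^2\lesssim\epsilon_t\|q_u\|^2.$$

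The min–max principle gives $\sigma_{r+1}(M_t)\le\sigma_{r+1}(S)^2\lesssim\epsilon_t^2$.

*Part 3.* By (B.1), $\ker M(\Lambda)=\mathcal F^\perp$ whenever $\Lambda\succeq0$ has range $\mathcal D$. This applies to $\Lambda^*$ and to $\Lambda_t^*$ for $t\ge p$.

Since the $x_t^*$ span $\mathbb R^n$, the last $n$ rows of $\Lambda^*$ are independent. Thus $M(\Lambda)$ is smooth near $\Lambda^*$. So is the projector $\Pi(\Lambda)$ for its $m-r$ smallest eigenvalues, because $M^*$ has a spectral gap. Moreover, $\Pi(\Lambda_t^*)=\Pi^*$ for $t\ge p$.

Put $J_t=d_td_t^\top-d_t^*d_t^{*\top}$, $\Xi_t=\Lambda_t-\Lambda_t^*$ and $\chi_t=t^{-1}\sum_{s<t}\|J_s\|$. By Cauchy–Schwarz,

$$\|\Xi_t\|\le\chi_t\lesssim\sqrt{\epsilon_t}+\epsilon_t.\tag{B.2}$$

This proves the two bounds by $\delta$ for small $\epsilon_0$ and large $\bar t$.

Next, $\Xi_{t+1}-\Xi_t=(J_t-\Xi_t)/(t+1)$ and $\|J_t\|=(t+1)\chi_{t+1}-t\chi_t$. Therefore

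$$\|\Xi_{t+1}-\Xi_t\|\le\chi_{t+1}-\chi_t+\frac{2\chi_t}{t+1}.$$

Near $(\Lambda^*,0)$, the function $\Pi(\Lambda+\Xi)-\Pi(\Lambda)$ has a bounded derivative in $\Xi$, and its derivative in $\Lambda$ has norm $\lesssim\|\Xi\|$. Since $\|\Lambda_{t+1}^*-\Lambda_t^*\|\lesssim1/t$,

$$\|\Pi_{t+1}-\Pi_t\|\lesssim\|\Xi_{t+1}-\Xi_t\|+\chi_t/t.$$

Summing and telescoping bounds the left side of (5) by a constant times $1+\sum_{t=\tau}^T\sqrt{\epsilon_t}/t$. Finally, $\sqrt{\epsilon_t}/t\le\epsilon_t^2+t^{-4/3}$. ∎

## Appendix C. Proofs in Section 4

### C.1 Proof of Lemma 5

We use Lemma 4(3) with a small $\delta$. Since $\nu\ell<1$, we may assume $\eta_t\le1/(\ell\|M^*\|)$. The quantity $f+s$ is equivalent to the Frobenius norm.

Write $y=(M^*)^{1/2}w+\Pi^*y$, where $w=(M^{*\dagger})^{1/2}y$. On matrices with columns in $\mathcal F$, the self-adjoint operator $(M^*)^{1/2}\mathcal H_t(M^*)^{1/2}$ has spectrum in $[c_1,\ell\|M^*\|]$, where $c_1=\mu_0\sigma_r(M^*)$.

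Substitute $M_{t+1}=M^*+(M_{t+1}-M^*)$ in (6). With $f_t=f(y_t)$ and $s_t=s(y_t)$, we obtain

$$\begin{aligned}f_{t+1}&\le(1-c_1\eta_t)f_t+c_2\eta_ts_t+c_2\delta\eta_t(f_t+s_t),\\ s_{t+1}&\ge s_t-c_2\delta\eta_t(f_t+s_t),\end{aligned}$$

where $c_2$ is independent of $\delta$. Set $\kappa=\max\{1,4c_2/c_1\}$.

If $f_t>\kappa s_t$, the first inequality gives $f_{t+1}\le(1-c_1\eta_t/2)f_t$ for small $\delta$. This proves part 2.

If $f_t\le\kappa s_t$, then for small $\delta$,

$$f_{t+1}-\kappa s_{t+1}\le\eta_ts_t\big(-c_1\kappa+c_2+c_2\delta(1+\kappa)^2\big)\le0.$$

So the cone $f\le\kappa s$ is invariant. Inside it, $\|y\|_F\le c_3\|\Pi^*y\|_F$ with $c_3$ independent of $\delta$. For $\delta\le1/(2c_3)$, this implies $\|y_t\|_F\le2c_3\|\Pi_ty_t\|_F$.

Now use the identity

$$\Pi_{t+1}y_{t+1}=\Pi_ty_t+(\Pi_{t+1}-\Pi_t)y_t-\eta_t\Pi_{t+1}M_{t+1}\mathcal H_t(y_t).$$

By Lemma 4(2), $\|\Pi_{t+1}M_{t+1}\|\lesssim\epsilon_{t+1}^2$. Consequently,

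$$\|\Pi_{t+1}y_{t+1}\|_F\ge(1-\omega_t)\|\Pi_ty_t\|_F,\qquad \omega_t=c_4\big(\|\Pi_{t+1}-\Pi_t\|+\epsilon_{t+1}^2\big),$$

with $c_4$ independent of $\delta$. For small $\delta$ and $\epsilon_0$, we have $\omega_t\le1/2$, and hence $1-\omega_t\ge e^{-2\omega_t}$. Multiplying these inequalities and applying (5) proves part 1. ∎

### C.2 Proof of Lemma 6

For $[u;x]\in\mathcal V$,

$$x^\top QN=((I-A)x)^\top B_\perp=u^\top B^\top B_\perp=0.$$

The columns of $[0;N]$ are thus $\Omega$-orthogonal to $\mathcal V$. Hence $U^\circ N=0$, $Z^\circ N=0$ and $L^*N=0$.

By (A.1), $(\nabla_LC)N=H_K\tilde LN=H_KLN$, which gives the recursion. The lower bound on $H_K$ follows from compactness. The upper bound holds because $H_K$ is a diagonal block of $\nabla^2C$. ∎

### C.3 Proof of Theorem 2

An input sequence $\mathbf u=(u_t)_{t\ge t_0}$ determines the states, the matrices $M_t$ and the normalized steps. Together with $\theta_{t_0}$, it determines all iterates. Call $(\theta_{t_0},\mathbf u)$ *exceptional* if

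$$\epsilon_t\to0\qquad\text{and}\qquad\limsup_t\|\theta_t-\theta^*\|_F^{1/t}<1.$$

This is a Borel condition. Fix a closed ball $\mathcal U\subset\mathcal S$ around $\theta^*$ on which $\nabla^2C\succeq\mu_0I$.

*First, the conclusion holds for every pair that is not exceptional.* Suppose $\mathcal R_t\le b_t=o(t)$ for large $t$. Then $\epsilon_t\lesssim\hat b_t/t\to0$ for large $t$, so $M_t\to M^*$ and $\eta_t\to\nu/\|M^*\|$.

If $\Delta_t$ does not tend to zero, monotonicity gives the conclusion. Otherwise, $y_t=\theta_t-\theta^*$ eventually obeys (6), with $\mathcal H_t$ the average Hessian on the segment from $\theta^*$ to $\theta_t$.

If some $y_t$ vanished, the pair would be exceptional. If $f(y_t)>\kappa s(y_t)$ for all large $t$, it would be exceptional by Lemma 5(2). So a nonzero $y_t$ lies in the cone at arbitrarily late times. Lemmas 5(1) and 1 give the conclusion.

*Second, for each fixed $\mathbf u$, the exceptional initial policies form a null set.* This step follows the pullback argument used for saddle points by Lee et al. (2016). We may assume $\epsilon_t\to0$. For large $\tau$, let $\mathcal X_\tau$ be the Borel set of points whose orbit, started at time $\tau$, stays in $\mathcal U$ and converges exponentially to $\theta^*$.

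The difference of two such orbits obeys (6) and decays exponentially. If its initial value were nonzero with $f=0$, Lemma 5(1) would bound it below by $e^{-o(T)}$, a contradiction. Thus $\mathcal X_\tau$ meets each translate of the nonzero subspace $\{f=0\}$ at most once. By Fubini's theorem, it is null.

Each map $\theta\mapsto\theta-\eta_tM_{t+1}\nabla C(\theta)$ has an invertible Jacobian on $\mathcal S$, because $\nu\ell<1$. Its preimages of null sets, taken within $\mathcal S$, are therefore null. Every exceptional orbit enters some $\mathcal X_\tau$ at time $\tau$, which proves the claim.

*Third, we account for the dependence of the inputs on the policy.* Let $\mathbb Q$ be the law of $\mathbf u$ under $u_t=\pi_t(\theta^*,x_t)+e_t$. This law does not depend on $\theta_{t_0}$. By the second step and Fubini's theorem, for almost every $\theta_{t_0}$ the set $\mathcal Y$ of exceptional input sequences has $\mathbb Q(\mathcal Y)=0$.

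Fix such a policy, and let $\mathbb P$ be the law of $\mathbf u$ under (2). The conditional means under the two laws differ by

$$g_t=\pi_t(\theta_t,x_t)-\pi_t(\theta^*,x_t),\qquad \|g_t\|\lesssim\|\theta_t-\theta^*\|_F(1+\|x_t\|).$$

On $\mathcal Y$, we have $\|x_t\|^2\lesssim1+\mathcal E_{t+1}=O(t)$. So $g_t$ decays exponentially there, and $I_\infty<\infty$, where $I_t=\sum_{s=t_0}^t\|g_s\|^2/\varsigma_s^2$.

Let $\mathbb P_k$ be the law obtained by replacing $g_t$ with $g_t\mathbf 1\{I_t\le k\}$. By the chain rule for relative entropy, $\mathrm{KL}(\mathbb P_k\|\mathbb Q)\le k/2$, so $\mathbb P_k\ll\mathbb Q$. Coupling with the same Gaussian variables shows that $\mathbb P$ and $\mathbb P_k$ agree on subsets of $\{I_\infty\le k\}$. Hence $\mathbb P(\mathcal Y)\le\sum_k\mathbb P_k(\mathcal Y)=0$. ∎

## Appendix D. Proofs in Section 5

### D.1 Proof of Theorem 3

*Stability.* This step holds for any choice of probing blocks. Let $\bar K_t=K_{\tau_j}$ during a probing block $j$, and $\bar K_t=K_t$ otherwise. Then $u_t-\bar K_tx_t$ is bounded by a constant. By (3),

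$$\sum_t\|\bar K_{t+1}-\bar K_t\|^2\le2h\nu a.$$

The matrices $P_t=P_{\bar K_t}$ satisfy $Q\preceq P_t\preceq aI$ and

$$(A+B\bar K_t)^\top P_t(A+B\bar K_t)\preceq(1-\underline\sigma(Q)/a)P_t,\qquad P_{t+1}\preceq(1+c\|\bar K_{t+1}-\bar K_t\|)P_t.$$

By Cauchy–Schwarz, every $k$-step transition matrix has squared norm $\lesssim\exp(-k\underline\sigma(Q)/a+c\sqrt k)$. The closed loop is thus uniformly exponentially stable, and $x_t,u_t,e_t$ are bounded by constants.

Write $\tilde u_t=\bar K_t\tilde x_t+g_t$. During probing, $\|g_t\|\lesssim1$. At other times, $g_t=\pi_t(\theta_t,x_t^*)-\pi_t(\theta^*,x_t^*)$, so $\|g_t\|^2\lesssim\Delta_t$. Since $\tilde x_{t+1}=(A+B\bar K_t)\tilde x_t+Bg_t$, exponential stability gives

$$\mathcal E_T+\sum_{t=t_0}^{T-1}\|e_t\|^2\lesssim1+\#\{\text{probing times before }T\}+\sum_{t=t_0}^{T-1}\Delta_t.\tag{D.1}$$

*Excitation.* We use the following result of Willems et al. (2005, Corollary 2). If a controllable system is driven by an input that is persistently exciting of order $n+1$, its input–state vectors span $\mathbb R^{m+n}$, for any initial state.

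Apply it to $(A+BK_{\tau_j},B)$ with input $\bar e$. The map $[\bar e;x]\mapsto[u;x]$ is invertible, so $\sum d_td_t^\top\succ0$ over each probing block. By compactness in the gain and the initial state, this sum is at least $cI$.

The increments of $\hat b_j$ lie in $[0,1]$, so exactly $\lfloor\hat b_j\rfloor$ of the first $j$ blocks are probed. For $j=\lfloor(t-t_0)/h\rfloor$, we have

$$\hat b_t\le(t_0+h)\hat b_{j+1}\le(t_0+h)(\lfloor\hat b_j\rfloor+2).$$

Together with $\Lambda_{t_0}\succ0$, this gives $\underline\sigma(\Lambda_t)\gtrsim\hat b_t/t$.

*Convergence.* Lemma 4(1) yields $\underline\sigma(M_t)/\|M_t\|\gtrsim(\hat b_t/t)^2$, and (3) gives the gap bound. There are at most $h\hat b_T$ probing times before $T$. The regret bound follows from (D.1) and Lemma 2. ∎

### D.2 Proof of Theorem 4

Let $\tau=t_0+kh$. By Appendix D.1, for $t\ge\tau$,

$$\underline\sigma(\Lambda_t)\gtrsim\tau/t,\qquad \mathcal E_t\lesssim\tau+\sum_{s=\tau}^{t-1}\Delta_s,\tag{D.2}$$

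with constants independent of $k$.

If $r=0$, parts 1 and 2 of Lemma 4 give $\underline\sigma(M_t)/\|M_t\|\gtrsim(\tau/\mathcal E_t)^2$. So there is a constant $c\in(0,1)$ such that $\Delta_{t+1}\le(1-c)\Delta_t$ whenever $\sum_{s=\tau}^t\Delta_s\le\tau$. If $\tau\ge a/c$, induction shows that this condition always holds.

Suppose instead that the reference is fully exciting, so that $\Lambda^*\succ0$. Up to time $\tau$, the run coincides with Algorithm 1 for $b_t=t$. Thus $\Delta_\tau\lesssim e^{-c\tau}$, and (D.2) gives $\limsup_t\epsilon_t\lesssim e^{-c\tau}$. Inequality (B.2) holds for any reference, so $\liminf_t\underline\sigma(\Lambda_t)>0$ for large $k$. Lemma 4(1) and (3) give linear convergence.

In both cases, (D.1) and Lemma 2 bound $\mathcal R_T^+$. ∎

### D.3 Proof of Theorem 5

*The reference.* Let $q=n+1$. By Lemma 3, there is a partially exciting reference $z^\circ$ of period $q$ with $r=1$. Let $v_t^\circ(K)$ be its preview state.

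Choose $\xi_t\in\mathbb R^{n-m}$ such that $\xi_{t+q}=-\xi_t$ and $\xi_0,\dots,\xi_{q-1}$ span $\mathbb R^{n-m}$. Set

$$w_{t+1}=B_\perp\xi_t,\qquad z_t=z_t^\circ+Q^{-1}(w_t-A^\top w_{t+1}).$$

Since $B^\top w_t=0$, we have $v_t(K)=v_t^\circ(K)+w_t$ for every stabilizing $K$. Also $K_v^*w_t=0$. The optimal trajectory is therefore unchanged, so $z$ is partially exciting with $r=1$ and Theorem 1 applies.

*The policy error appears in the input.* We have $K_v(\theta)w_{t+1}=LN\xi_t$. Hence

$$u_t=K_t\tilde x_t+\psi_t(\theta_t)+W_t\xi_t+e_t,\qquad \psi_t(\theta)=Kx_t^*+K_v(\theta)v_{t+1}^\circ(K).$$

The functions $\psi_t$ are Lipschitz on $\mathcal S$. Both $\psi_t$ and $u_t^*$ have period $q$. Subtracting the equations at $t$ and $t+q$ gives

$$\begin{aligned}(W_t+W_{t+q})\xi_t={}&\tilde u_t-\tilde u_{t+q}-K_t\tilde x_t+K_{t+q}\tilde x_{t+q}\\&-\psi_t(\theta_t)+\psi_t(\theta_{t+q})-e_t+e_{t+q}.\end{aligned}$$

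The sum of $\xi_t\xi_t^\top$ over any $q$ consecutive times is the same positive definite matrix. For $\tau\le t<\tau+q$, replace $W_t+W_{t+q}$ by $2W_\tau$ and bound the error by the policy increments. This yields

$$\|W_\tau\|_F^2\lesssim\sum_{t=\tau}^{\tau+2q-1}\big(\|\tilde d_t\|^2+\|e_t\|^2+\|\theta_{t+1}-\theta_t\|_F^2\big).$$

Summing over $\tau$ and using Lemmas 1 and 2, we obtain

$$\sum_{\tau=t_0}^{T-2q}\|W_\tau\|_F^2\lesssim1+\max\{0,\mathcal R_T^+\}.\tag{D.3}$$

*Part 1.* Suppose $\limsup_T\mathcal R_T^+/\sqrt T<\beta$. Then $\mathcal R_t\le b_t=\max\{\bar b,\beta\sqrt t\}$ for some $\bar b\ge1$. For this budget, $\Gamma_T=\beta^2\log T+O(1)$.

With $c$ the constant of Theorem 1, $\|W_T\|_F^2$ is at least a positive multiple of $T^{-c\beta^2}$. If $c\beta^2<1/2$, the left side of (D.3) grows faster than $\sqrt T$, a contradiction. The limit superior is thus at least $(2c)^{-1/2}$. The upper bound is Theorem 3 with $b_t=\beta\sqrt t$ and $\beta$ large.

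*Part 2.* Write $\tilde u_t=g_t+e_t$, where $g_t$ is determined by the past. By the martingale strong law (Lai & Wei 1982, Lemma 2), almost surely $\sum_{t<T}g_t^\top e_t$ converges if $\sum_t\|g_t\|^2<\infty$, and is $o(\sum_{t<T}\|g_t\|^2)$ otherwise.

Expanding $\|g_t+e_t\|^2$ therefore gives $\sum_{t<T}\|e_t\|^2\le\mathcal E_T+O(1)$. By Lemma 2, $\mathcal R_T^+\le(1+c_0)\mathcal R_T+O(1)$ almost surely, and part 1 applies.

*Part 3.* By Lemma 2 and the monotonicity of $\mathcal E_t$, we have $\mathcal R_t\le b$ for all $t\le T$, where $b=c'(1+\max\{0,\mathcal R_T^+\})$ for a constant $c'\ge1$. The constant budget $b$ has $\Gamma_t\le2b$. Theorem 1 and (D.3) give

$$(T-t_0-2q)\,\sigma_2(L_{t_0}N)^2e^{-2cb}\lesssim b.$$

Thus $\mathcal R_T^+\gtrsim\log T$ for all large $T$, uniformly over the designs.

Conversely, run Algorithm 1 with the constant budget $b=\beta\log T$. Then $\Gamma_t\ge\min\{t,\lfloor b\rfloor\}$, and Theorem 3 gives $\mathcal R_T^+\lesssim b+1+Te^{-cb}$. This is $O(\log T)$ for large $\beta$. ∎
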